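\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Sharp asymptotics for the shortest path distance\\ in random $k$-nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the unweighted $k$-nearest neighbor graph on $n$ independent points from a Lipschitz density $p$ in dimension $d\ge2$. Alamgir and von Luxburg identified the limit of its rescaled shortest path distance when $k$ grows faster than $\log n$. We prove that, away from the boundary, convergence holds if and only if $k\to\infty$ and $k/n\to0$. The error has exact order $k^{-\min\{1/2,\,2/(d+1)\}}+(k/n)^{1/d}$, with no logarithmic factor. We also determine the leading bias. It is a factor $1+\alpha_dk^{-2/(d+1)}-\beta_dk^{-1/2}$ that does not depend on the density. For large $k$ this factor is smaller than one in the plane and larger than one in every higher dimension.
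\end{abstract}

\section{Introduction}

Counting edges is the simplest way to measure distance in a neighborhood graph, and it remains available when the coordinates of the data are not. This paper studies how accurately the count reflects the underlying space.

Consider the unweighted kNN graph on an i.i.d.\ sample of size $n$ from a density $p$ on $\X\subset\R^d$. Let $\eta_d$ be the volume of the unit ball and put $r=(k/(n\eta_d))^{1/d}$. The main theorem of \citet{AL} says that $r$ times the shortest path distance $D_{sp}$ converges to the distance $D_q$ obtained by weighting Euclidean length with $q=p^{1/d}$. It leaves two questions open.

1. \textbf{Range of $k$:} For which sequences $k=k(n)$ does the convergence hold?

2. \textbf{Size of the error:} What is the order of $rD_{sp}-D_q$, and what is its leading term?

On the first question, \citet{AL} need $k$ to grow faster than $\log n$. As in \citet{BSLT}, their proof asks every small ball to contain a sample point. For Poisson points in the plane and large fixed $k$, \citet{BB} bound the distortion of the kNN graph by a constant factor on an infinite set of vertices. More is known for $\eps$-graphs on uniform samples. \citet{YCG} prove a shape theorem at every supercritical degree, and \citet{DGM} use it to prove convergence of the giant component on compact manifolds. Their scaling factor is an implicit time constant that tends to one as the degree grows.

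On the second question, optimizing the parameters of \citet{AL} gives an error bound of order $(\log n/k)^{1/(d+2)}+r$. \citet{ACPV} give bounds for nearest neighbor graphs on uniform samples and observe that the boundary creates shortcuts. The sharpest estimates that we know concern $\eps$-graphs on uniform samples with mean degree $k\ge C\log n$. In the plane, \citet{DMPP} bound the relative error between distant points by $O(k^{-2/3})$, up to rounding and terms involving $\log n$. Their lower bound on the relative error vanishes as the points move apart. \citet{DDHM} sharpen the upper bound and extend it to higher dimensions.

We answer both questions for kNN graphs and nonuniform densities. Section~\ref{sec:main} shows that, for pairs of points that the boundary does not affect,
\[
rD_{sp}=\big(1+\alpha_dk^{-2/(d+1)}-\beta_dk^{-1/2}\big)D_q+o\big(k^{-2/(d+1)}+k^{-1/2}\big)+O(r),
\]
however slowly $k$ grows. The two corrections have different origins. A path loses ground because there is no vertex exactly where it would like to land. It gains ground because an edge may use the larger of the two random kNN radii at its ends. The gain dominates for $d=2$, and the loss dominates for $d\ge4$. For $d=3$ they have the same order, and we show that the loss is larger.

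Section~\ref{sec:other} gives the corresponding expansions for mutual kNN graphs and $\eps$-graphs. Section~\ref{sec:conseq} derives the exact range of consistency and the best choice of $k$.

\section{Basic definitions}

Let $d\ge2$, let $\X\subset\R^d$ be compact and connected, and let $p$ be a Lipschitz density on $\X$ that is bounded away from zero. Write $q=p^{1/d}$ and $q_{\min}=\min q$. The vertices $X_1,\dots,X_n$ are drawn independently from $p$.

For $z\in\R^d$, let $R(z)$ be the smallest radius for which the closed ball around $z$ contains $k+1$ vertices. The function $R$ is $1$-Lipschitz. In the kNN graph, distinct vertices $u,u'$ are adjacent if
\[
\|u-u'\|\le\max\{R(u),R(u')\}.
\]
We identify an edge with its line segment. The least number of edges on a path from $x$ to $y$ is $D_{sp}(x,y)$, which is infinite if there is no path.

The $q$-length of a curve $\gamma$ in $\X$ is $\int q(\gamma)\|\gamma'\|\,dt$. The least $q$-length of a curve from $x$ to $y$ is $D_q(x,y)$, and a curve that attains it is a \emph{geodesic}. Geodesics are parameterized by $q$-length. We write $\bar D_q(x,y)$ for the $q$-length of the segment $[x,y]$.

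Let $b(x)$ be the $D_q$-distance from $x$ to $\partial\X$, and let $\X_\delta=\{x\in\X:b(x)\ge\delta\}$. Define $D^\delta_{sp}$ like $D_{sp}$, but using only paths contained in $\X_\delta$. A pair $x,y$ is \emph{$\delta$-interior} if
\[
D_q(x,y)\le b(x)+b(y)-4\delta .
\]

The first constant in our expansion comes from a directed model. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of intensity $1/\eta_d$ on $\R\times\R^{d-1}$. A \emph{chain} is a sequence $(t_0,w_0)=(0,0)$, $(t_i,w_i)\in\Pi_i$, such that
\begin{equation}\label{eq:chain}
t_i-t_{i-1}\ge\tfrac12\|w_i-w_{i-1}\|^2 .
\end{equation}
Let $T_m$ be the least value of $t_m$ over all chains. For the second constant, let $\psi_d\eta_d$ be the volume of the intersection of two unit balls whose centers are at distance one. Set
\[
\alpha_d=\inf_{m\ge1}\frac{ET_m}{m},\qquad \beta_d=\frac1d\sqrt{\frac{1-\psi_d}{\pi}} .
\]
Finally, put
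\[
r=\Big(\frac{k}{n\eta_d}\Big)^{1/d},\quad \sigma=k^{-1/2},\quad \tau=k^{-2/(d+1)},\quad \theta=\max\{\sigma,\tau\},\quad \mu_k=1+\alpha_d\tau-\beta_d\sigma .
\]

\section{Shortest paths in unweighted kNN graphs}\label{sec:main}

\begin{theorem}[Expansion of the shortest path distance]\label{th:main}
Fix $\delta,\lambda\in(0,1)$. There are $c,C>0$, depending only on $\X,p,\delta$, and $k_0,r_0>0$, depending also on $\lambda$, such that the following holds whenever $k\ge k_0$ and $r\le r_0$. There is a random set $W$ of vertices with $P(X_i\in W\mid X_i)\le e^{-ck}$ for every $i$. With probability at least $1-n^{-2}$, all vertices $x,y\notin W$ satisfy:
\begin{enumerate}
\item If $x$ and $y$ are joined by a geodesic contained in $\X_{2\delta}$, then
\[
\big|\,rD^\delta_{sp}(x,y)-\mu_kD_q(x,y)\,\big|\le\lambda\theta+Cr .
\]
\item If the pair $x,y$ is $\delta$-interior, then part 1 applies and $D_{sp}(x,y)=D^\delta_{sp}(x,y)$.
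\end{enumerate}
\end{theorem}

The threshold $k_0$ does not depend on $n$, so $k$ may be a large constant. The graph then has small components, which is why some vertices must be excluded. If $k\ge(3/c)\log n$, then $W$ is empty with probability at least $1-n^{-2}$.

\citet{AL} assume only that the geodesic avoids the boundary, as in part 1. This is not sufficient for the unrestricted distance $D_{sp}$, because of the boundary effect observed by \citet{ACPV}. For example, take the uniform density on $[0,1]^2$, $k=\lceil\sqrt n\,\rceil$, and the vertices nearest to $(0.1,0.01)$ and $(0.9,0.01)$. The kNN radii along the bottom side are $(\sqrt2+o(1))r$. A path along that side gives $rD_{sp}\le0.02+0.8/\sqrt2+o(1)<0.6$, whereas $D_q\to0.8$. The hypothesis of part 2 excludes such shortcuts.

We first derive the theorem from a sampling assumption that tolerates a small proportion of defects, and then verify the assumption. The detours around defects follow the method of \citet{AP}. The defects are counted by a lattice animal argument in the style of \citet{CGGK}. Confining fast paths to a narrow region and using the lack of memory of the Poisson process are ideas that appear in \citet{DMPP}. The step specific to kNN graphs is Proposition~\ref{pr:edges}, which separates the randomness of the radii from that of the vertices available to a path.

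\paragraph{Conventions.}
For the rest of this section we dilate space by $1/r$ and keep the names $\X,\X_\delta,q$. The graph is unchanged, and $D_q$ and $b$ are multiplied by $1/r$. Now $q$ is $Cr$-Lipschitz, and the mean measure of the sample is $\nu(dz)=(k/\eta_d)q(z)^d\,dz$. We abbreviate $D=D_q$ and $\bar D=\bar D_q$.

Constants $c,C$ and those in $O(\cdot)$ may change from line to line. They never depend on $\lambda,k,n$, whereas $c_\lambda>0$ may depend on $\lambda$. We always take $k$ large and $r$ small. Put
\[
\Lambda=\log k,\qquad v=1/\mu_k=1-\alpha_d\tau+\beta_d\sigma+O(\theta^2),\qquad H=3/q_{\min},
\]
\[
\omega=C_0(\theta\Lambda^2+r),\qquad
(\ell,\chi)=\begin{cases}\big(\lceil\Lambda^8\rceil,\ C_0(\lambda\theta+r)\big)&\text{if }r\le\theta\Lambda^2,\\ (1,\ \omega)&\text{otherwise,}\end{cases}
\]
where $C_0$ is a large constant. We will control single edges with precision $\omega$, and runs of $\ell$ edges with precision $\chi$ per edge. In both cases $\ell^2\omega$ is as small as we wish, and
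\[
\max\{r,\theta^2\}\le\chi\le\min\{\omega,\ 2C_0(\lambda\theta+r)\}.
\]

Tile $\R^d$ by closed cubes of side $h$, called \emph{cells}. The constant $h$ satisfies $(5\sqrt d\,h\max q)^d\le1/4$. A cell is \emph{inner} if it meets $\X_\delta$. An inner cell is \emph{free} if it contains a vertex and the ball of radius $5\sqrt d\,h$ around its center contains at most $k$ vertices. Other inner cells are \emph{blocked}. By the definition of $R$,
\begin{equation}\label{eq:clique}
\text{the vertices in a free cell and in the cells touching it form a clique.}
\end{equation}

A set of cells is \emph{connected} if it is connected through common $(d-1)$-dimensional faces. It is \emph{$*$-connected} if it is connected through common points. A \emph{cluster} is a maximal $*$-connected set $K$ of blocked cells. Its \emph{hull} consists of all cells outside the infinite connected component of the complement of $K$. Let $\partial K$ be the set of cells outside the hull that touch $K$. We use the fact that $\partial K$ is connected for every finite $*$-connected set $K$ \citep{Kesten,Timar}. The exceptional set $W$ consists of the vertices that lie in a cell of some hull.

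\begin{definition}[Good cells]
An inner cell $Q$ is good if the following hold, and bad otherwise. Here $C_1$ is a large constant chosen before $C_0$, and $u$ ranges over all vertices within distance $H$ of $Q$.
\begin{itemize}
\item[(G1)] $Q$ is free, and every ball of radius $\sqrt\theta$ centered in $Q$ contains a vertex.
\item[(G2)] $|q(z)R(z)-1|\le C_1(\sigma\Lambda+r)$ for all $z$ within distance $3H\ell$ of $Q$.
\item[(G3)] If $D_{sp}(u,u')\le\ell$, then $D(u,u')\le\ell(v+\chi)$.
\item[(G4)] Let $(m,\kappa)$ be $(1,\omega)$ or $(\ell,\chi)$. For every point $z$ with $\bar D(u,z)=mv$, some path of $m$ edges leads from $u$ to a vertex $u'$ with
\[
\|u'-z\|\le m\sqrt\kappa,\qquad \Big|\Big\langle u'-z,\frac{z-u}{\|z-u\|}\Big\rangle\Big|\le m\kappa .
\]
\end{itemize}
\end{definition}

Condition (G2) also controls edges that arrive from far away. It implies:
\begin{equation}\label{eq:short}
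\text{an edge that comes within $2H\ell$ of $Q$ has length $<H$ and $q$-length $\le v+\omega$.}
\end{equation}
Indeed, let $uu'$ be such an edge, with $\|u-u'\|\le R(u)$, and let $z$ be a point of it within $2H\ell$ of $Q$. Suppose that $\|u-z\|>H$. Then the point $z'\in[z,u]$ at distance $H$ from $z$ has $R(z')\ge R(u)-\|u-z'\|\ge H$, contrary to (G2). So (G2) applies at $u$, and \eqref{eq:short} follows. In particular, the paths in (G3) and (G4) stay within $2H\ell$ of $Q$. Whether $Q$ is good therefore depends only on the vertices within $4H\ell$ of $Q$.

\begin{definition}[Weak sampling assumption]
The sample satisfies the weak sampling assumption if every $*$-connected set $A$ of inner cells contains at most $\theta^2(|A|+1/r)$ bad cells.
\end{definition}

To use this assumption we need to know that short geodesics are nearly straight.

\begin{lemma}[Geodesics on small scales]\label{lem:geo}
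If $u$ is within distance $c/r$ of $\X_\delta$ and $s=\|u-u'\|\le c/r$, then
\[
0\le\bar D(u,u')-D(u,u')\le Cr^2s^3 .
\]
Every geodesic $\gamma$ contained in $\X_\delta$ has $q$-length at most $C/r$, and $\gamma'$ is $Cr$-Lipschitz.
\end{lemma}

\begin{proof}
The segment $[u,u']$ lies in $\X$, so a geodesic from $u$ to $u'$ has Euclidean length $s'\le Cs$. Let $w\le Cs$ be its greatest distance from the segment. Then $s'\ge\sqrt{s^2+4w^2}\ge s+cw^2/s$. The nearest point projection $\pi$ onto the segment is $1$-Lipschitz and maps the geodesic onto the whole segment. Integrating $q\ge(q\circ\pi-q_{\min})+q_{\min}-Crw$ along the geodesic gives
\[
D(u,u')\ge\bar D(u,u')+q_{\min}(s'-s)-Crws\ge\bar D(u,u')+cw^2/s-Crws .
\]
Since $D\le\bar D$, we get $w\le Crs^2$ and the first claim.

For small $s$, the point $\gamma(t)$ is thus within $Crs^2$ of the chord from $\gamma(t-s)$ to $\gamma(t+s)$. Its distance from either end is $s/q(\gamma(t))+O(rs^2)$. Hence $\|\gamma(t+s)-2\gamma(t)+\gamma(t-s)\|\le Crs^2$, and the distributional derivative $\gamma''$ is bounded by $Cr$. Finally, a bounded number of balls contained in $\X$ cover $\X_\delta$, and a geodesic spends time at most $C/r$ in each.
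\end{proof}

\begin{proposition}[Comparing $D_{sp}$ with $D$]\label{pr:det}
Under the weak sampling assumption the following hold.
\begin{itemize}
\item[(a)] If a path from a vertex $x$ stays in $\X_\delta$ up to a point $z$ on its $m$-th edge, then
$D(x,z)\le m(v+C\chi)+C(1+\theta^2/r)$.
\item[(b)] If vertices $x,y\notin W$ are joined by a geodesic $\gamma$ contained in $\X_{2\delta}$, then
$D^\delta_{sp}(x,y)\le(\mu_k+C\chi)D(x,y)+C(1+\theta^2/r)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Part (a).} Stop the path at $z$, and let $J$ be the number of bad cells that it meets. By \eqref{eq:short} it meets at most $Cm$ good cells. Thus $J\le\theta^2(Cm+J+1/r)$, and so $J\le C\theta^2(m+1/r)$.

Let $z_0=x,\dots,z_{m-1}$ be the vertices of the path, put $z_m=z$, and let $M_j=\max_{i\le j}D(x,z_i)$. Starting at $j=0$, advance as follows.
\begin{itemize}
\item If $[z_j,z_{j+1}]$ meets no good cell, go to $j+1$. Every number in $(M_j,M_{j+1}]$ is a value of $D(x,\cdot)$ on one of the $J$ bad cells. These intervals are disjoint, so all such steps together increase $M$ by at most $CJ$.
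\item Otherwise $z_j$ is within distance $H$ of a good cell. If $j+\ell<m$, go to $j+\ell$. By (G3), $M$ increases by at most $\ell(v+\chi)$.
\item In the remaining case go to $j+1$. By \eqref{eq:short}, $M$ increases by at most $v+\omega$. This happens at most $\ell$ times.
\end{itemize}
Hence $D(x,z)\le m(v+\chi)+\ell\omega+CJ$, which proves (a).

\emph{Part (b), good stretches.} Suppose that all cells meeting $\gamma([t_1,t_2])$ are good. We claim that any vertices in cells containing $\gamma(t_1)$ and $\gamma(t_2)$ are joined by a path with at most
\begin{equation}\label{eq:stretch}
(\mu_k+C\chi)(t_2-t_1)+C
\end{equation}
edges. The path will stay within $C\ell$ of $\gamma$, and hence in $\X_\delta$.

Fix one of the pairs $(m,\kappa)$ in (G4), and note that $rm\le\sqrt r\le\sqrt\kappa$. Call a vertex $u$ \emph{aligned at $t$} if $u-\gamma(t)\perp\gamma'(t)$ and $\|u-\gamma(t)\|\le2m\sqrt\kappa$. Let $u$ be aligned at $t\in[t_1,t_2-4m]$, and put $z^*=\gamma(t+mv)$. By Lemma~\ref{lem:geo}, the directions of $z^*-u$, of $z^*-\gamma(t)$, and of $\gamma'$ on $[t,t+4m]$ differ by $O(\sqrt\kappa)$. Orthogonality gives $\|z^*-u\|=\|z^*-\gamma(t)\|+O(m\kappa)$. The averages of $q$ on the two segments differ by $O(rm\sqrt\kappa)=O(\kappa)$. Using the lemma again,
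\[
\bar D(u,z^*)=\bar D(\gamma(t),z^*)+O(m\kappa)=mv+O(m\kappa).
\]
So the point $z$ on the ray from $u$ through $z^*$ with $\bar D(u,z)=mv$ is within $O(m\kappa)$ of $z^*$. By (G4), $m$ edges lead from $u$ to a vertex $u'$ with
\[
\|u'-z^*\|\le2m\sqrt\kappa,\qquad\langle u'-z^*,\gamma'(t+mv)\rangle=O(m\kappa).
\]
On the interval $|s-t-mv|\le1$, the Lipschitz function $s\mapsto\langle u'-\gamma(s),\gamma'(s)\rangle$ has derivative $-\|\gamma'\|^2+O(r)\le-c$ almost everywhere. It therefore vanishes at some $t'=t+mv+O(m\kappa)$, and $t'$ minimizes $\|u'-\gamma(s)\|$ on that interval. Thus $u'$ is aligned at $t'$.

By the same argument, a vertex within $\sqrt\theta\le2m\sqrt\kappa$ of $\gamma(t+1)$ is aligned at $t+1+O(\sqrt\theta)$. Such a vertex exists by (G1), so the iteration can be started. Iterate with $(\ell,\chi)$ until less than $4\ell$ of the interval remains. Then restart with $(1,\omega)$ and iterate until less than $4$ remains. By \eqref{eq:clique}, the two starts and the finish cost $O(1)$ edges. The first phase uses at most $\mu_k+C\chi$ edges per unit of $q$-length. The second exceeds this rate by a total of $O(\ell\omega)=O(1)$ edges. This proves \eqref{eq:stretch}.

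\emph{Part (b), detours.} Let $A_0$ be the connected set of cells that meet $\gamma$, so that $|A_0|\le C/r$. Add all clusters that meet $A_0$, and let $J$ be the number of bad cells in the resulting $*$-connected set. Blocked cells are bad, so $J\le\theta^2(|A_0|+J+1/r)$ and $J\le C\theta^2/r$. In particular, the bounding boxes of these clusters $K$ and the sets $\partial K$ lie well inside $\X_\delta$, and the cells of $\partial K$ are free. Since $x\notin W$, every cluster whose hull meets $A_0$ is one of these clusters.

The hull of $K$ has $D$-diameter at most $C|K|$. Since $\gamma$ is minimizing, the times at which it is in a hull or a bad cell are covered by at most $J$ intervals of total length at most $CJ$. Enlarge each by one on both sides, intersect with $[0,D(x,y)]$, and merge overlapping intervals. Call the resulting intervals \emph{slow}. Their endpoints are mapped to cells outside all hulls. The bound \eqref{eq:stretch} applies on each of the at most $J+1$ remaining intervals.

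For a slow interval $I$, join the cells at its two ends by a connected sequence of cells meeting $\gamma(I)$. Follow the sequence until it is about to enter a hull, say that of $K$. A hull can be entered or left only through $K$. So the current cell belongs to $\partial K$, as does the cell following the last visit to this hull. Join these two cells within $\partial K$. A connected sequence of free cells cannot enter any hull, so we again stand outside all hulls and can continue.

In this way all slow intervals are crossed through free cells. The number of distinct cells used is at most $C\sum_I(1+|I|)+\sum_K|\partial K|\le CJ$. Choose one vertex in each of these cells. By \eqref{eq:clique}, these vertices, the points $x,y$, and the paths from \eqref{eq:stretch} form a connected subgraph in $\X_\delta$. It has at most $(\mu_k+C\chi)D(x,y)+C(J+1)$ vertices, which proves (b).
\end{proof}

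It remains to show that bad cells are rare. We begin with the directed model. The additive form \eqref{eq:additive} below is related to the quadratic actions in a Poisson environment studied by \citet{BCK}.

\begin{lemma}[Growth of chains]\label{lem:chain}
We have $ET_m/m\to\alpha_d<\infty$ and
\begin{equation}\label{eq:alpha}
\alpha_d\ge\frac{d+1}{2eA_d},\qquad\text{where }A_d=\Big(\frac{(2\pi)^{(d-1)/2}}{\eta_d}\Big)^{2/(d+1)} .
\end{equation}
For large $m$, with probability at least $1-\exp(-c_\lambda m^{1/4})$, we have $T_m\ge(\alpha_d-\lambda)m$, and some chain has $t_m\le(\alpha_d+\lambda)m$ and $\|w_m\|\le\lambda m$.
\end{lemma}

\begin{proof}
For $a>0$, integration over the increments in \eqref{eq:chain} gives
\[
E\sum_{\text{chains of length }m}e^{-at_m}=(A_d/a)^{m(d+1)/2}.
\]
Thus only finitely many chains of length $m$ end below any given level, and $T_m$ is attained. Taking $a=eA_d$ and applying Jensen's inequality gives \eqref{eq:alpha}.

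We have $P(T_1>t)=\exp(-ct^{(d+1)/2})$. Condition \eqref{eq:chain} is translation invariant, so an optimal chain can be continued by an independent optimal chain in the later layers. Hence $ET_m$ is subadditive, $ET_m/m\to\alpha_d$, $ET_m^2\le Cm^2$, and $T_m$ has exponential moments. By Cauchy--Schwarz, every chain satisfies
\begin{equation}\label{eq:wbound}
\|w_i\|^2\le2i\,t_i .
\end{equation}

\emph{Existence of the chain.} Choose $m_0$ with $ET_{m_0}\le(\alpha_d+\lambda/2)m_0$. Concatenate optimal chains of length $m_0$, followed by one shorter chain. The increments over the full pieces are i.i.d.\ and have exponential moments. Their $w$-components have mean zero by symmetry. Chernoff's bound gives the required chain with probability at least $1-e^{-c_\lambda m}$.

\emph{Lower tail.} Let $F_i(w)$ be the minimum of $t_i+\frac12\|w-w_i\|^2$ over chains of length $i$. A point $(t,w)\in\Pi_i$ ends a chain exactly when $t\ge F_{i-1}(w)$. Map these points to $(t-F_{i-1}(w),w)$. The map preserves volume and depends only on earlier layers. The images $\Pi_i^+$ are therefore independent Poisson processes of intensity $1/\eta_d$ on $[0,\infty)\times\R^{d-1}$. Unrolling the recursion gives
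\begin{equation}\label{eq:additive}
T_m=\min\Big\{\sum_{i=1}^m\big(y_i+\tfrac12\|w_i-w_{i-1}\|^2\big):\ (y_i,w_i)\in\Pi_i^+,\ w_0=0\Big\}.
\end{equation}

Put $M=m^{1/4}$. Define $\tilde T_m\le T_m$ by adding to every layer the auxiliary points $(M,w)$, $w\in\R^{d-1}$. Changing one layer changes $\tilde T_m$ by at most $M$, since we can keep $w_i$ and use an auxiliary point. The bounded differences inequality \citep{McD} yields
\[
P(\tilde T_m\le E\tilde T_m-\lambda m/2)\le\exp(-\lambda^2\sqrt m/2).
\]
Since $\tilde T_m\le mM$, a minimizer has $\|w_i\|\le m\sqrt{2M}$ for all $i$. Suppose that it uses an auxiliary point in layer $i$. Then $w_i$ minimizes the quadratic terms that contain it. Replacing this point by $(y,w)\in\Pi_i^+$ changes the sum by at most $y+\|w-w_i\|^2-M$. So $\Pi_i^+$ has no point with $y<M/2$ and $\|w-w_i\|^2<M/2$. A union bound over $i$ and a unit grid of positions gives $P(\tilde T_m\ne T_m)\le m^Ce^{-cM}$. By Cauchy--Schwarz, $E\tilde T_m\ge ET_m-o(1)\ge\alpha_dm-o(1)$, and the lower tail bound follows.
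\end{proof}

In the next two propositions the vertices form a Poisson process with mean measure $\nu$. Call an event \emph{likely} if it fails with probability at most $\exp(-c_\lambda\Lambda^2)$, uniformly in the locations involved. An intersection of $k^C$ likely events is likely. All nets below have mesh $k^{-2}$ and at most $k^C$ elements.

Let $N(S)$ be the number of vertices in $S$, and put $\Delta(S)=(\nu(S)-N(S))/k$. If $S$ has volume $O(V)$ and $kV\ge\Lambda^2$, Bernstein's inequality shows that it is likely that
\begin{equation}\label{eq:bern}
|\Delta(S)|\le\sigma\Lambda\sqrt V .
\end{equation}

Suppose that $r\le\theta\Lambda^2$. Fix a point $a_0$ within distance $2H$ of an inner cell, and a unit vector $\e$. When working along this ray we assume $q(a_0)=1$. This is achieved by dilating space by the bounded factor $q(a_0)$ and dividing $q$ by it, which preserves $D$ and the formula for $\nu$. For $i\le\ell$, let $a_i$ be the point of the ray with $\bar D(a_0,a_i)=i$. Let $U_i$ be the ball of radius $\zeta=\theta^{2/5}$ around $a_i$, and let $U=\bigcup_{i=0}^\ell U_i$. These balls are disjoint. We write points of $U_i$ as
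\[
z_i=a_i+s_i\e+w_i,\qquad w_i\perp\e .
\]

\begin{proposition}[Edges along a ray]\label{pr:edges}
In this setting there are random variables $g_1,\dots,g_\ell$, determined by the vertices outside $U$, for which the following is likely. We have $|g_i|\le\sigma\Lambda$ and $|\sum_ig_i-\beta_d\sigma\ell|\le\lambda\sigma\ell$. Moreover, for all $i$, $z_{i-1}\in U_{i-1}$ and $z_i\in U_i$, the quantities
\[
\|z_i-z_{i-1}\|-\max\{R(z_{i-1}),R(z_i)\}\quad\text{and}\quad s_i-s_{i-1}+\tfrac12\|w_i-w_{i-1}\|^2-g_i
\]
differ by at most $\xi=C(r+\theta^{6/5}\Lambda)$.
\end{proposition}

\begin{proof}
Let $B_i$ be the ball of radius $1/q(a_i)$ around $a_i$. Set
\[
\Delta_i=\Delta(B_i\setminus U),\qquad g_i=\max\{\Delta_{i-1},\Delta_i\}/d .
\]
By \eqref{eq:bern} it is likely that $|\Delta_i|\le\sigma\Lambda$ for all $i$.

For $z\in U_i$ and $|\rho-1|\le\zeta$, let $B$ be the ball of radius $\rho/q(a_i)$ around $z$. Then $\nu(B)=k(\rho^d+O(r))$, and the two set differences between $B$ and $B_i\setminus U$ have volume $O(\zeta)$. By \eqref{eq:bern} it is likely that, for all $(z,\rho)$ in a net,
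\[
N(B)/k=\rho^d-\Delta_i+O(r+\sigma\Lambda\sqrt\zeta).
\]
The count therefore reaches $k+1$ at $\rho=1+\Delta_i/d+O(r+\theta^{6/5}\Lambda)$. Since $R$ is $1$-Lipschitz and $q(a_i)=1+O(r\ell)$, we obtain for all $z\in U_i$
\[
R(z)=1/q(a_i)+\Delta_i/d+O(r+\theta^{6/5}\Lambda).
\]
Both $1/q(a_{i-1})$ and $1/q(a_i)$ equal $\|a_i-a_{i-1}\|+O(r)$, and this distance is $1+O(\zeta)$. Taylor expansion gives
\[
\|z_i-z_{i-1}\|=\|a_i-a_{i-1}\|+s_i-s_{i-1}+\tfrac12\|w_i-w_{i-1}\|^2+O(\zeta^3).
\]
As $\zeta^3=\theta^{6/5}$, the last assertion follows.

By the central limit theorem for Poisson variables, $(\Delta_{i-1},\Delta_i)/\sigma$ converges in law as $k\to\infty$ to standard normal variables $(Z,Z')$ with correlation $\psi_d$. The convergence is uniform in $i$ and in the ray, and $Ee^{|\Delta_i|/\sigma}\le C$. Hence, uniformly,
\[
Eg_i/\sigma\to\frac1dE\max\{Z,Z'\}=\frac1{2d}E|Z-Z'|=\beta_d .
\]
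Within a residue class of $i$ modulo $4$, the $g_i$ depend on disjoint regions and are independent. Bernstein's inequality for each class shows that the bound on $\sum_ig_i$ fails with probability at most $Ce^{-c_\lambda\ell}$.
\end{proof}

\begin{proposition}[Bad cells are rare]\label{pr:good}
For each inner cell $Q$, it is likely that $Q$ is good.
\end{proposition}

\begin{proof}
\emph{Conditions (G1) and (G2).} The cell has $\nu$-measure at least $ck$, and the ball in the definition of a free cell has measure at most $k/4$. A ball of radius $\sqrt\theta/2$ has measure at least $ck\tau^{d/2}=ck^{1/(d+1)}$. Chernoff's bound and a net give (G1). For (G2), apply \eqref{eq:bern} to the balls of radius $(1\pm\frac12C_1(\sigma\Lambda+r))/q(z)$ around the points $z$ of a net. Then use the Lipschitz continuity of $R$ and $q$.

\emph{Single edges.} Let $\bar D(u,z)=v$, and let $\e$ be the direction of $z-u$. Consider the cylinder of points $z+s\e+w$ with $-\omega\le s\le-\omega/2$, $w\perp\e$ and $\|w\|\le c\sqrt\omega$. If $c$ is small, its points are within distance $1/q(u)+C(\theta+r)-\omega/4$ of $u$. For large $C_0$, (G2) shows that each vertex in the cylinder is adjacent to $u$. Every such cylinder contains one of $k^C$ fixed cylinders of half the dimensions. These have measure at least $ck\omega^{(d+1)/2}\ge c\Lambda^{d+1}$, so it is likely that none is empty. This proves (G4) for $(1,\omega)$.

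If $\ell=1$, then (G3) follows from \eqref{eq:short} and we are done. From now on let $r\le\theta\Lambda^2$.

\emph{Comparison with chains.} Fix a ray $(a_0,\e)$ from a net, and condition on the vertices outside $U$. This fixes $G_i=g_1+\dots+g_i$. For either choice of sign, map $U_i$ into $\R\times\R^{d-1}$ by
\[
z_i\mapsto(t_i^\pm,w_i),\qquad t_i^\pm=G_i\pm2i\xi-s_i .
\]
The images of the vertices in $U_1,\dots,U_\ell$ are independent Poisson processes on the images of these balls. Their intensities lie between $(1-\zeta)k/\eta_d$ and $(1+\zeta)k/\eta_d$. For the sign $+$, add independent points to obtain homogeneous processes on the whole space with the larger intensity. For the sign $-$, thin to the smaller intensity, and add independent points only outside the images of the balls.

The map $(t,w)\mapsto(at,\sqrt a\,w)$ preserves \eqref{eq:chain} and multiplies volume by $a^{(d+1)/2}$. Also $\tau^{(d+1)/2}=1/k$ and $\ell^{1/4}\ge\Lambda^2$. By Lemma~\ref{lem:chain}, the following are likely in the respective homogeneous processes:
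\begin{itemize}
\item[$(+)$] every chain has $t_\ell\ge(\alpha_d-2\lambda)\tau\ell$;
\item[$(-)$] some chain has $|t_\ell-\alpha_d\tau\ell|\le2\lambda\tau\ell$ and $\|w_\ell\|\le2\lambda\sqrt\tau\,\ell$.
\end{itemize}
Assume that these statements and the conclusion of Proposition~\ref{pr:edges} hold for all rays in the net. We will also use $\xi\le C(\lambda\theta+r)$ and
\begin{equation}\label{eq:end}
\bar D(a_0,a_\ell+s\e)=\ell+s+O(r\ell)\qquad(|s|\le1).
\end{equation}

\emph{Condition (G3).} By \eqref{eq:short}, a path from $u$ with fewer than $\ell$ edges has $q$-length at most $(\ell-1)(v+\omega)\le\ell v$. So consider a path $u=z_0,\dots,z_\ell$ with $D(z_0,z_\ell)>\ell v$. Choose $(a_0,\e)$ in the net closest to $z_0$ and to the direction of $z_\ell-z_0$. By (G2), each edge has length at most $1+C\ell\theta\Lambda^2$. On the other hand, $\langle z_\ell-z_0,\e\rangle\ge\ell(1-C\ell\theta\Lambda^2)$. Expanding the squares gives
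\[
\sum_{i=1}^\ell\|z_i-z_{i-1}-\e\|^2\le C\ell^2\theta\Lambda^2 .
\]
Since $a_i=a_0+i\e+O(r\ell^2)$, it follows that $\|z_i-a_i\|\le C\ell^{3/2}\Lambda\sqrt\theta<\zeta$. Thus $z_i\in U_i$ for every $i$.

By Proposition~\ref{pr:edges}, the points $(t_i^+,w_i)$, $i\ge1$, form a chain. Here replacing $z_0$ by $a_0$ causes an error $O(k^{-2})$, which the second copy of $\xi$ absorbs. Statement $(+)$ yields
\[
s_\ell=G_\ell+2\ell\xi-t_\ell^+\le\ell\big(v-1+C(\lambda\theta+r)\big).
\]
The choice of the ray gives $\|w_\ell\|=O(\ell k^{-2})$. By \eqref{eq:end}, $D(z_0,z_\ell)\le\ell(v+C(\lambda\theta+r))$. This is (G3) if $C_0$ is large.

\emph{Condition (G4) for $(\ell,\chi)$.} Given $u$ and $z$, choose $(a_0,\e)$ in the net closest to $u$ and to the direction of $z-u$. By \eqref{eq:end},
\[
z=a_\ell+\ell(v-1)\e+O\big(\ell(r+k^{-2})\big).
\]
Take the chain from $(-)$. It has $0\le t_i\le C\tau\ell$, and $\|w_i\|\le C\ell\sqrt\tau$ by \eqref{eq:wbound}. Since $|G_i|\le\ell\sigma\Lambda$, its $i$-th point lies in the image of $U_i$. It therefore comes from an actual vertex $z_i$. By Proposition~\ref{pr:edges} and the definition of $t_i^-$, the sequence $u,z_1,\dots,z_\ell$ is a path. Its endpoint satisfies
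\[
s_\ell=G_\ell-2\ell\xi-t_\ell=\ell(v-1)+O\big(\ell(\lambda\theta+r)\big),\qquad\|w_\ell\|\le2\lambda\ell\sqrt\theta .
\]
For large $C_0$, both inequalities in (G4) hold with $u'=z_\ell$.
\end{proof}

We now return to the i.i.d.\ sample.

\begin{lemma}[Sampling with defects]\label{lem:sampling}
The weak sampling assumption holds with probability at least $1-n^{-2}$. Moreover, $P(X_i\in W\mid X_i)\le e^{-ck}$.
\end{lemma}

\begin{proof}
Consider first the Poisson process. There are at most $Cr^{-d}\le Cn$ inner cells. Suppose that a $*$-connected set of $M$ inner cells violates the assumption. By greedy selection, it contains
\[
j=\big\lceil\theta^2(M+1/r)/(C\ell)^d\big\rceil\ge\max\{1,\ k^{-2}(M+1/r)\}
\]
bad cells at mutual distance greater than $8H\ell$. List them in the order in which a depth-first traversal of the set first visits them. Their successive differences, viewed in $\Z^d$, have total $1$-norm at most $2dM$. The number of possible lists is at most
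\[
Cn\,2^{dj}\binom{2dM+dj}{dj}\le Cn\,\big(C(1+M/j)\big)^{dj}\le Cn\,k^{Cj}.
\]
The cells of a given list are bad independently. By Proposition~\ref{pr:good}, a violation of size $M$ has probability at most $Cn\exp(-c_\lambda j\Lambda^2)$.

If $k\ge n^{1/(4d)}$, then $\Lambda^2\ge c\log^2n$. Otherwise $j\ge k^{-2}/r\ge cn^{3/(8d)}$. In both cases $j\Lambda^2\ge c\log^2n$. Sum over $M\le Cn$, and condition on the process having exactly $n$ points, an event of probability at least $c/\sqrt n$. For the i.i.d.\ sample, the failure probability is at most $Cn^{5/2}\exp(-c_\lambda\log^2n)$. This is at most $n^{-2}$ because $n>k\ge k_0$.

For the second claim, condition on $X_i$. If $X_i$ lies in the hull of a cluster of $M$ cells, then it lies in the bounding box of that cluster. This leaves at most $C^M$ candidates for the cluster. Each candidate contains at least $cM$ cells whose balls of radius $5\sqrt d\,h$ are disjoint. If all are blocked, then some $j\ge cM/2$ of them are blocked for the same reason, and there are at most $2^M$ ways to choose these. Either their union is empty, or the union of their balls contains at least $kj-1$ of the other sample points. The expected counts are at least $ckj$ and at most $kj/4$, respectively. By Chernoff's bound both events have probability at most $e^{-ckM}$. Summing $C^Me^{-ckM}$ over $M\ge1$ proves the claim.
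\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
By Lemma~\ref{lem:sampling} we may assume that the weak sampling assumption holds. In part 1 we have $D(x,y)\le C/r$ by Lemma~\ref{lem:geo}. Proposition~\ref{pr:det}(b) then gives $D_{sp}^\delta(x,y)\le C/r$, and the two parts of that proposition together give
\begin{equation}\label{eq:final}
|D^\delta_{sp}(x,y)-\mu_kD(x,y)|\le C(1+\chi/r).
\end{equation}
Multiply by $r$ to undo the dilation. The right side becomes at most $C(\lambda\theta+r)$. Running the argument with $\lambda/C$ in place of $\lambda$ proves part 1.

For part 2 we stay in the dilated space, where $D(x,y)\le b(x)+b(y)-4\delta/r$. Every point $z$ of a geodesic from $x$ to $y$ has $2b(z)\ge b(x)+b(y)-D(x,y)\ge4\delta/r$, so part 1 applies. Suppose that a path with $m\le D^\delta_{sp}(x,y)$ edges joins $x$ to $y$ and leaves $\X_\delta$. Follow it from each end up to its first exit, where $b=\delta/r$. The two pieces use at most $m+1$ edges in total. Proposition~\ref{pr:det}(a) and \eqref{eq:final} give
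\[
D(x,y)+2\delta/r\le b(x)+b(y)-2\delta/r\le mv+C(1+\chi/r)\le D(x,y)+C(1+\chi/r).
\]
This is impossible when $r$ and $\chi$ are small. Hence every shortest path stays in $\X_\delta$. \hfill$\Box$

\section{Shortest paths in other neighborhood graphs}\label{sec:other}

The term $\alpha_d\tau$ comes from the positions of the vertices, whereas $\beta_d\sigma$ depends on the rule for joining them. In the mutual kNN graph, $u$ and $u'$ are adjacent if $\|u-u'\|\le\min\{R(u),R(u')\}$. In the $\eps$-graph they are adjacent if $\|u-u'\|\le\eps$.

\begin{theorem}[Mutual kNN graphs and $\eps$-graphs]
Theorem~\ref{th:main} holds for the mutual kNN graph with $\mu_k=1+\alpha_d\tau+\beta_d\sigma$. If $p$ is constant, it holds for the $\eps$-graph with $k=n\eta_dp\,\eps^d$, $\theta=\tau$ and $\mu_k=1+\alpha_d\tau$.
\end{theorem}

\begin{proof}
The adjacency rule enters the estimates in four places: \eqref{eq:clique}, \eqref{eq:short}, the single edges in Proposition~\ref{pr:good}, and Proposition~\ref{pr:edges}.

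In the mutual graph, \eqref{eq:clique} holds because both radii exceed the distance between the two vertices. Statement \eqref{eq:short} passes to subgraphs. For a vertex $u'$ in the cylinder, (G2) gives $R(u')\ge1/q(u)-C(\sigma\Lambda+r)$, so $u'$ is still adjacent to $u$. In Proposition~\ref{pr:edges}, replace each maximum by a minimum. Then $Eg_i/\sigma\to-\beta_d$.

For the $\eps$-graph, replace $R$ by the constant $\eps/r=1/q$ in the dilated space, and set $\sigma=0$. The choice of $h$ gives \eqref{eq:clique}. Condition (G2) holds identically, so \eqref{eq:short} and the argument for single edges are unchanged. Proposition~\ref{pr:edges} holds with $g_i=0$ by Taylor expansion alone, and \eqref{eq:bern} is not needed. The remaining estimates use only $\tau\le\theta\le k^{-c}$ and do not require $k$ to be an integer.
\end{proof}

For interior pairs at a fixed distance and $\eps=o(\tau)$, the relative error $O(k^{-2/3})$ of \citet{DMPP} and \citet{DDHM} is therefore sharp, and its leading constant is $\alpha_2$.

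\section{Consequences in applications}\label{sec:conseq}

We return to the ordinary kNN graph and the original scale.

\subsection{Choosing $k$}

Fix $\delta$ such that the pair $X_1,X_2$ is $\delta$-interior with positive probability, and condition on this event. All distances in this subsection are between $X_1$ and $X_2$.

\begin{corollary}[Consistency, rate and bias]\label{cor}
Let $n\to\infty$ with $1\le k=k(n)<n$, and put $\mathcal E_n=|rD_{sp}-D_q|$.
\begin{enumerate}
\item $\mathcal E_n\to0$ in probability if and only if $k\to\infty$ and $k/n\to0$.
\item In that case, both $\mathcal E_n/(\theta+r)$ and its reciprocal are bounded in probability.
\item If in addition $r=o(\theta)$, then in probability
\[
\frac1\theta\Big(\frac{rD_{sp}}{D_q}-1\Big)\to
\begin{cases}-\beta_2=-0.220\ldots&\text{if }d=2,\\ \alpha_3-\beta_3>0.44&\text{if }d=3,\\ \alpha_d>0&\text{if }d\ge4.\end{cases}
\]
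\end{enumerate}
\end{corollary}

\begin{proof}
Since $\lambda$ is arbitrary, Theorem~\ref{th:main} gives sufficiency in part 1, the upper bound in part 2, and the limits in part 3. The numerical values follow from $\psi_2=\frac23-\frac{\sqrt3}{2\pi}$, $\psi_3=\frac5{16}$ and \eqref{eq:alpha}. In particular, $\beta_3<0.156$ and $\alpha_3\ge2/(e\sqrt{3/2})>0.6$.

Thus $|\mu_k-1|\ge c\theta$ for large $k$ in every dimension. Since $D_q>0$ almost surely, the theorem gives $c\theta D_q\le\mathcal E_n+Cr$ with probability tending to one. Since $D_{sp}$ is an integer or infinite, we also have
\begin{equation}\label{eq:round}
\mathcal E_n\ge r\,\mathrm{dist}(D_q/r,\Z).
\end{equation}
In the interior of $\X$, where it is finite, the function $D_q(x,\cdot)$ is locally Lipschitz with gradient of norm $q>0$ almost everywhere. By the coarea formula, $D_q(X_1,X_2)$ has a density. By the Riemann--Lebesgue lemma, $D_q/r$ modulo one converges to the uniform law. So $r/\mathcal E_n$ is bounded in probability, and hence so is $\theta/\mathcal E_n$. This proves part 2.

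It remains to prove necessity. If $r$ has a positive limit along a subsequence, then \eqref{eq:round} rules out convergence. Suppose that $k$ is constant along a subsequence. Partition the shell $5r\le\|z-X_1\|\le6r$ into a fixed number of pieces of diameter at most $r$ and volume at least $cr^d$. Consider the event that exactly $k$ other vertices lie within distance $r$ of $X_1$, none lies at distance between $r$ and $5r$, and each piece contains at least $k+1$ vertices. By the Poisson limit of multinomial counts, its probability stays bounded away from zero.

On this event, the $k+1$ central vertices have $R\le2r$. Every other vertex $z$ has $R(z)\le\|z-X_1\|-4r$. So the central vertices form a component of the graph. The probability that $X_2$ is within distance $r$ of $X_1$ tends to zero. Hence $D_{sp}=\infty$ with probability bounded away from zero.
\end{proof}

Because part 2 is a two-sided bound, balancing $\theta$ and $r$ gives the best possible order of $k$ for the estimator $rD_{sp}$:
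\[
\begin{array}{lll}
d=2:& k\asymp n^{1/2},& \text{error of order }n^{-1/4};\\[2pt]
d\ge3:& k\asymp n^{(d+1)/(3d+1)},& \text{error of order }n^{-2/(3d+1)}.
\end{array}
\]

\subsection{Isomap and semi-supervised learning}

\citet{AL} point out that $D_q$ makes regions of low density cheap to cross. This distorts Isomap embeddings and can mislead distance-based classifiers. Theorem~\ref{th:main} shows that the effect is already present for large constant $k$, well below the connectivity threshold.

It also shows that the error of order $\theta$ is a common factor for all interior pairs, whatever the density. A method that is invariant under scaling of these distances sees only an error $o(\theta)+O(r)$. In the plane, the same accuracy is obtained for the distances themselves by dividing $rD_{sp}$ by the explicit factor $1-\beta_2/\sqrt k$.

\section{Conclusions and outlook}

The shortest path distance between typical interior points of a kNN graph converges as soon as $k\to\infty$ and $k/n\to0$. Its error consists of a rounding term of order $(k/n)^{1/d}$ and a bias whose leading term depends only on $k$ and $d$. The sign of that bias changes between dimensions two and three.

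Several questions remain. We have characterized $\alpha_d$ and bounded it from below, but we have no closed form for it. The threshold $k_0$ is not explicit, so the results give no numerical guarantee for values such as $k=10$. For fixed large $k$, we confine $rD_{sp}/D_q$ asymptotically to an interval of width $o(\theta)$ without proving that it has a limit. Finally, the expansion does not cover pairs whose shortest paths run along the boundary.

\end{document}
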